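\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wpi}{\widetilde{\pi}}
\newcommand{\wPi}{\widetilde{\Pi}}

\begin{document}

\title{\bf A direct approach to the Bayesian characterizations of cubic natural exponential families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\small{\bf Abstract} Hamza and Hassairi have stated three characterizations of the real natural exponential families (NEFs) with cubic variance function: by a linear posterior expectation, by a Monge--Amp\`ere equation, and by a relation between two families of conjugate priors. We give short, self-contained proofs of all three. The last two come from one logarithmic derivative and a real root of a cubic polynomial. The first also uses the Weierstrass approximation theorem, and it needs no hypothesis on the support. The original statements do not hold exactly as printed. We prove them in corrected form, and we justify each correction by a counterexample.}

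\medskip
\noindent{\small{\it Keywords:} natural exponential family, cubic variance function, conjugate prior, linear posterior expectation.}

\section{Introduction and preliminaries}

We start with the notation, which follows \cite{HH}. Let $\mathcal M(\R)$ be the set of positive Radon measures $\mu$ on $\R$, not concentrated at one point, whose Laplace transform is finite on a set with nonempty interior $\Theta(\mu)$. The logarithm $k_\mu$ of this transform is analytic on $\Theta(\mu)$, and $k''_\mu>0$. The NEF $F(\mu)$ consists of the laws
$$P(\lambda,\mu)(dx)=\exp(\lambda x-k_\mu(\lambda))\,\mu(dx),\qquad \lambda\in\Theta(\mu).$$
The mean $k'_\mu$ maps $\Theta(\mu)$ onto an open interval $M_{F(\mu)}$, with inverse $\psi_\mu$. The variance function $V_{F(\mu)}=k''_\mu\circ\psi_\mu$ is positive and analytic. Its restriction to any open interval determines the family, and
\begin{equation}\label{der}
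\psi'_\mu(m)=\frac1{V_{F(\mu)}(m)},\qquad (k_\mu\circ\psi_\mu)'(m)=\frac m{V_{F(\mu)}(m)}.
\end{equation}
A NEF is \emph{quadratic} (resp.\ \emph{cubic}) if its variance function is a polynomial of degree at most 2 (resp.\ 3). The two classes were listed by Morris \cite{Mo} and by Letac and Mora \cite{LM}. From this work we use only the following fact, which expresses the existence of the Gaussian, Poisson, gamma, negative binomial and hyperbolic families and of their affine images \cite{Mo}.

\begin{itemize}
\item[(M)] If $w_0>0$ and $w_2\ge0$, then $W(q)=w_0+w_1q+w_2q^2$ is the variance function of a NEF whose domain of the means is the component of $\{W>0\}$ containing $0$.
\end{itemize}

For $t>0$ and $q_0\in M_{F(\mu)}$, the standard priors on the natural parameter $\lambda$ and on the mean $q=k'_\mu(\lambda)$ are
\begin{align*}
\pi_{t,q_0}(d\lambda)&\propto \exp\{tq_0\lambda-tk_\mu(\lambda)\}\,d\lambda&&\text{on }\Theta(\mu),\\
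\wpi_{t,q_0}(dq)&\propto \exp\{tq_0\psi_\mu(q)-tk_\mu(\psi_\mu(q))\}\,dq&&\text{on }M_{F(\mu)}.
\end{align*}
The second is defined only when it can be normalized. We say that a prior has \emph{finite mean} if $E|q|<\infty$. This is always so for $\pi_{t,q_0}$, because
\begin{equation}\label{int}
\int_{\Theta(\mu)}(1+|k'_\mu(\lambda)|)\exp\{tq_0\lambda-tk_\mu(\lambda)\}\,d\lambda<\infty .
\end{equation}
Indeed, $h(\lambda)=tq_0\lambda-tk_\mu(\lambda)$ is strictly concave with an interior maximum. Hence $e^h$ is integrable, and so is $h'e^h$, the derivative of a bounded function with two intervals of monotonicity.

Let $X_1,X_2,\dots$ be, given $\lambda$, independent with law $P(\lambda,\mu)$, and put $S_n=X_1+\dots+X_n$. For a prior with finite mean, the posterior expectation is called \emph{linear} if there are constants $a_n,b_n$ such that
$$E(q\mid X_1,\dots,X_n)=a_n+b_nS_n\quad\text{a.s., for every }n\ge1 .$$
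Diaconis and Ylvisaker \cite{DY} proved that $\pi_{t,q_0}$ has this property when the set where the Laplace transform is finite is open. Under conditions on the support, they also proved that linearity for one observation singles out priors of this form (see also \cite{Ch}). Consonni and Veronese \cite{CV} showed, again under such conditions, that linearity under $\wpi_{t,q_0}$ characterizes the quadratic NEFs.

To reach the cubic class, Hamza and Hassairi \cite{HH} use a projective change of the mean, which comes from \cite{LM,Ha}. Fix $\nu\in\mathcal M(\R)$ and write $k,\psi,V,M$ for $k_\nu,\psi_\nu,V_{F(\nu)},M_{F(\nu)}$. For real $\beta$ put
$$\ell=1+\beta m,\qquad M_\beta=\{m\in M;\ \ell>0\},\qquad B=\{\beta;\ M_\beta\neq\emptyset\}.$$
(We adopt as a definition the description of $B$ in \cite[Proposition 2.1]{HH}.) For $\beta\in B$, the map $m\mapsto q=m/\ell$ sends $M_\beta$ onto an open interval $I_\beta$, on which we define $W_\beta$ by
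\begin{equation}\label{W}
W_\beta(q)=\frac{V(m)}{\ell^3}.\qquad\text{Note that}\qquad \frac{dq}{dm}=\frac1{\ell^2},\qquad \frac1\ell=1-\beta q .
\end{equation}
If some NEF $F(\mu)$ has variance function equal to $W_\beta$ on $I_\beta$, it is denoted by $F^\beta$. The families $\Pi^\beta$ and $\wPi^\beta$ consist of the probabilities
\begin{align}
\pi^\beta_{t,m_0}(d\theta)&\propto(1+\beta k'(\theta))\exp\{s\theta-tk(\theta)\}\,d\theta&&\text{on }\psi(M_\beta),\label{pb}\\
\wpi^\beta_{t,m_0}(dm)&\propto\ell^{-2}\exp\{s\psi(m)-tk(\psi(m))\}\,dm&&\text{on }M_\beta,\label{wpb}
\end{align}
where $t>0$, $m_0\in M_\beta$ and $s=tm_0$. By \eqref{int}, the first can always be normalized. We write $\Pi^\beta_*$ and $\wPi^\beta_*$ for the sets of all probabilities of these two forms, with $(s,t)\in\R^2$ unrestricted.

When $F^\beta=F(\mu)$ exists, \eqref{der} and \eqref{W} give $\lambda=\theta+\beta k(\theta)$ and $k_\mu(\lambda)=k(\theta)$ up to additive constants, where $\lambda=\psi_\mu(q)$ and $\theta=\psi(m)$. So \eqref{pb} and \eqref{wpb} are the standard priors of $F(\mu)$ with parameters $t(1+\beta m_0)$ and $m_0/(1+\beta m_0)$, \emph{restricted to} $q\in I_\beta$.

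The main result of \cite{HH} (Theorems 2.5, 2.6 and 2.7 there) is that $F(\nu)$ is cubic if and only if, for some $\beta\in B$, any one of the following holds.
\begin{itemize}
\item[(A)] For samples from $F^\beta$ and the prior $\pi^\beta_{t,m_0}$, the posterior expectation is linear. (The ``if'' part is stated under a condition on the support.)
\item[(B)] There are real $a,b,c$ such that
\begin{equation}\label{MA}
V(m)=(1+\beta m)^3\exp\{a\psi(m)+bk(\psi(m))+c\}.
\end{equation}
\item[(C)] $k'(\Pi^\beta)\subset\wPi^\beta$.
\end{itemize}
The ``if'' parts of (B) and (C) are true as stated, and we prove them so. The other four implications are false as stated, as Section 3 shows. We make three corrections.
\begin{itemize}
\item The ``only if'' parts need a choice of origin. We assume $0\in M$, which is achieved by a translation; translations preserve the cubic class.
\item In (A), the direct part needs the priors on the whole parameter space of $F^\beta$, not their restrictions. The converse needs the prior on the mean, as in \cite{CV}.
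\item In the ``only if'' part of (C), the inclusion is guaranteed only for large $t$. It becomes an equality if the hyperparameters are unrestricted.
\end{itemize}

The proofs in \cite{HH} rest on the description of the cubic NEFs as transforms of quadratic ones, on an identity from Casalis \cite{Ca}, on solving a differential equation, and on the theorems of \cite{DY} and \cite{CV}. Here all of these are replaced by two short propositions. In addition, the condition on the support disappears.

Several ingredients have antecedents. The case $\beta=0$ of Proposition \ref{P1}(i) is known \cite{Ca,GS}, and \eqref{MA} is already differentiated logarithmically in \cite{HH0,HH}. Viewing $V$ as a binary cubic form goes back to \cite{LM,Ha}; see also \cite[Section 4]{HL}. In Proposition \ref{P2}, the form of $a_n$ and $b_n$ is classical \cite{Er}, and the use of all sample sizes to reach moments follows the treatment of binary data in \cite{DY}. We carry that idea over to an arbitrary NEF by thresholding the observations. The integration by parts in Theorem \ref{TA} is that of \cite{DY}, and the role of its boundary terms was pointed out in \cite{Je,MP}.

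\section{Main results}

The first proposition contains all that we need about variance functions.

\begin{prop}\label{P1}
\emph{(i)} Let $\beta\in B$. Equation \eqref{MA} holds on $M_\beta$ for some $(a,b,c)$ if and only if $W_\beta$ is a polynomial of degree at most $2$. In this case $F(\nu)$ is cubic.

\emph{(ii)} If $F(\nu)$ is cubic and $0\in M$, there is a $\beta$ such that $W_\beta$ is a polynomial of degree at most $2$, $M_\beta=M$, and $F^\beta$ exists and is one of the families in \emph{(M)}.
\end{prop}

\begin{proof}
(i) By \eqref{der} and \eqref{W},
\begin{equation}\label{key}
\frac d{dm}\Big[\ln\frac{V}{\ell^3}-a\psi-b\,k\circ\psi\Big]
=\frac{\ell\,W'_\beta(q)-a-bm}{V}
=\frac\ell V\Big[W'_\beta(q)-a-(b-a\beta)q\Big].
\end{equation}
Thus \eqref{MA} holds for some $c$ exactly when $W'_\beta(q)=a+(b-a\beta)q$, and every affine function of $q$ has this form. If $W_\beta(q)=w_0+w_1q+w_2q^2$, then
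\begin{equation}\label{fac}
V(m)=\ell\,(w_0\ell^2+w_1m\ell+w_2m^2)
\end{equation}
on $M_\beta$, and hence on $M$ by analyticity.

(ii) Write $V(m)=\sum_{j=0}^3v_jm^j$ and $R(\beta)=v_0\beta^3-v_1\beta^2+v_2\beta-v_3$. Then
\begin{equation}\label{R}
W_\beta(q)=\sum_{j=0}^3v_jq^j(1-\beta q)^{3-j}=v_0+(v_1-3\beta v_0)q+R'(\beta)q^2-R(\beta)q^3 .
\end{equation}
Since $v_0=V(0)>0$, the polynomial $R$ has a largest real root $\beta$, and $R'(\beta)\ge0$. So (M) applies to $W_\beta$. The resulting family is $F^\beta$, because $I_\beta$ is an interval containing $0$ on which $W_\beta>0$. Finally, \eqref{fac} shows that $\ell$ has no zero in $M$. As $\ell=1$ at $m=0$, we get $M_\beta=M$.
\end{proof}

The second proposition identifies the priors that can give a linear posterior expectation. It holds for every NEF.

\begin{prop}\label{P2}
Let $\mu\in\mathcal M(\R)$, and let $\pi$ be a prior on $\Theta(\mu)$ with finite mean which is not a point mass. If the posterior expectation is linear, there are real $s,t$ such that $tE(q)=s$ and
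$$\pi(d\lambda)\propto\exp\{s\lambda-tk_\mu(\lambda)\}\,d\lambda\quad\text{on the whole of }\Theta(\mu).$$
\end{prop}

\begin{proof}
Choose $x_0$ such that $\mu$ charges both $]-\infty,x_0]$ and $]x_0,\infty[$. Put $Y_i=\mathbf 1_{\{X_i>x_0\}}$ and $p(\lambda)=E(Y_1\mid\lambda)$. Differentiating under the integral gives
\begin{equation}\label{p}
p'=E(X_1Y_1\mid\lambda)-qp=\operatorname{Cov}(X_1,Y_1\mid\lambda)>0 .
\end{equation}
So $p$ is a diffeomorphism from $\Theta(\mu)$ onto an open subinterval of $]0,1[$.

We first compute $a_n$ and $b_n$. If $b_1=0$, then $E(qp)=E(qY_1)=E(q)E(p)$. This is impossible, since $q$ and $p$ are strictly increasing functions of the nonconstant variable $\lambda$. Hence $b_1\ne0$. It follows that $X_1=(E(q\mid X_1)-a_1)/b_1$ is integrable, and so is $p'$ by \eqref{p}. Now $E(X_{n+1}\mid X_1,\dots,X_n)=a_n+b_nS_n$, so the tower property gives
$$a_n+b_nS_n=a_{n+1}+b_{n+1}(S_n+a_n+b_nS_n).$$
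As $S_n$ is not constant, $b_n=b_{n+1}(1+b_n)$ and $a_{n+1}=a_n(1-b_{n+1})$. With $t=1/b_1-1$ and $s=a_1/b_1$, induction yields $(t+n)b_n=1$ and $(t+n)a_n=s$, that is,
\begin{equation}\label{cred}
(t+n)\,E(q\mid X_1,\dots,X_n)=s+S_n .
\end{equation}
Taking expectations gives $tE(q)=s$.

Next, multiply \eqref{cred} by $Y_1\cdots Y_n$ and take expectations. By \eqref{p},
$$(t+n)E(qp^n)=sE(p^n)+nE\big((p'+qp)p^{n-1}\big).$$
In other words, the identity
\begin{equation}\label{stein}
\int\big[f'+(s-tk'_\mu)f\big]\,d\pi=0
\end{equation}
holds for $f=p^n$, $n\ge1$. It therefore holds for $f=Q\circ p$ whenever $Q$ is a polynomial with $Q(0)=0$. Since $p'$ and $q$ are integrable, uniform approximation of $Q'$ by polynomials extends it to every $Q\in C^1[0,1]$ with $Q(0)=0$. This covers every $C^1$ function $f$ with compact support in $\Theta(\mu)$: take $Q=f\circ p^{-1}$, extended by zero.

Finally, take $f=\varphi\,e^{-s\lambda+tk_\mu}$ in \eqref{stein}, with $\varphi$ smooth and compactly supported. We obtain $\int\varphi'\,e^{-s\lambda+tk_\mu}\,d\pi=0$. Thus the measure $e^{-s\lambda+tk_\mu}\pi$ has zero derivative on the interval $\Theta(\mu)$, and it is a multiple of Lebesgue measure.
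\end{proof}

We now deduce the three characterizations, beginning with the one by linearity.

\begin{theorem}\label{TA}
Let $\nu\in\mathcal M(\R)$.
\begin{enumerate}
\item If $F(\nu)$ is cubic and $0\in M$, there is a $\beta\in B$ such that $F^\beta=F(\mu)$ exists and has the following property. The posterior expectation is linear under every prior $\pi_{t,q_0}$ of $F(\mu)$, and under every prior $\wpi_{t,q_0}$ of $F(\mu)$ with finite mean. For each $q_0$, the latter mean is finite for all large $t$.
\item Conversely, suppose that $F^\beta=F(\mu)$ exists for some $\beta\in B$. If the posterior expectation is linear under a single prior $\wpi_{t,q_0}$ or $\wpi^\beta_{t,m_0}$ with finite mean, then $F(\nu)$ is cubic.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $dq=k''_\mu\,d\lambda$, the prior $\wpi_{t,q_0}$ gives $\lambda$ a density proportional to
\begin{equation}\label{dens}
k''_\mu(\lambda)\exp\{tq_0\lambda-tk_\mu(\lambda)\}.
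\end{equation}
Also, by Proposition \ref{P1}(i) applied to $\mu$ with $\beta=0$, the family $F(\mu)$ is quadratic if and only if, for some $(a,b,c)$,
\begin{equation}\label{MA0}
k''_\mu(\lambda)=\exp\{a\lambda+bk_\mu(\lambda)+c\}.
\end{equation}

1. Take $\beta$ from Proposition \ref{P1}(ii). By \eqref{MA0}, the density \eqref{dens} is proportional to $\exp\{(tq_0+a)\lambda-(t-b)k_\mu\}$. For large $t$ it has finite mean by \eqref{int}. Both kinds of prior thus have a density proportional to $e^{s\lambda-\tau k_\mu}$ for some real $s,\tau$.

The posterior density is proportional to $e^h$, where $h=(s+S_n)\lambda-(\tau+n)k_\mu$, and almost surely it has finite mean. Then
$$(e^h)'=\big(s+S_n-(\tau+n)q\big)e^h$$
is integrable, so $e^h$ has a limit at each end of $\Theta(\mu)$. A nonzero limit would make
$$\int(1+|q|)\,d\lambda=\int\frac{1+|q|}{W_\beta(q)}\,dq$$
converge at that end. But by (M) each end of $M_{F(\mu)}$ is infinite or is a zero of the polynomial $W_\beta$, which has degree at most 2. In both cases the integral diverges. Hence $\int(e^h)'\,d\lambda=0$, that is,
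$$(\tau+n)\,E(q\mid X_1,\dots,X_n)=s+S_n .$$
Here $\tau+n\ne0$, because $S_n$ is not constant.

2. Either prior has a density of the form \eqref{dens} on a subinterval of $\Theta(\mu)$. By Proposition \ref{P2}, this subinterval is $\Theta(\mu)$ and the density is proportional to $e^{s\lambda-\tau k_\mu}$ for some $s,\tau$. Comparing the two expressions gives \eqref{MA0}. So $W_\beta$ is a polynomial of degree at most 2, and $F(\nu)$ is cubic by Proposition \ref{P1}(i).
\end{proof}

For the prior $\pi_{t_1,q_0}$ with $t_1=t(1+\beta m_0)$ and $q_0=m_0/(1+\beta m_0)$, part 1 gives the value $(tm_0+S_n)/(t(1+\beta m_0)+n)$ announced in \cite{HH}.

The second characterization is by the Monge--Amp\`ere equation.

\begin{theorem}\label{TB}
Let $\nu\in\mathcal M(\R)$. If $F(\nu)$ is cubic and $0\in M$, there are $\beta\in B$ and $(a,b,c)\in\R^3$ such that \eqref{MA} holds on all of $M$. Conversely, if \eqref{MA} holds on $M_\beta$ for some $\beta\in B$, then $F(\nu)$ is cubic.
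\end{theorem}

\begin{proof}
The direct part is Proposition \ref{P1}(ii) followed by (i). The converse is contained in (i).
\end{proof}

The third characterization compares the two families of priors.

\begin{theorem}\label{TC}
Let $\nu\in\mathcal M(\R)$.
\begin{enumerate}
\item If $F(\nu)$ is cubic and $0\in M$, there is a $\beta\in B$ such that $k'(\Pi^\beta_*)=\wPi^\beta_*$. Moreover, for each $m_0\in M$, we have $k'(\pi^\beta_{t,m_0})\in\wPi^\beta$ for all large $t$.
\item Conversely, if $k'(\Pi^\beta_*)$ meets $\wPi^\beta_*$ for some $\beta\in B$, then $F(\nu)$ is cubic. This applies in particular if $k'(\Pi^\beta)\subset\wPi^\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
The image by $k'$ of the measure \eqref{pb} with parameters $(s,t)$ has density proportional to $\ell\,V^{-1}\exp\{s\psi-t\,k\circ\psi\}$ on $M_\beta$. It is proportional to the measure \eqref{wpb} with parameters $(s_1,t_1)$ if and only if \eqref{MA} holds on $M_\beta$ for some $c$, with
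\begin{equation}\label{shift}
(s_1,t_1)=(s-a,\ t+b).
\end{equation}
Part 2 and the equality in part 1 now follow from Theorem \ref{TB}. If $s=tm_0$ and $t\to\infty$, then $t_1\to\infty$ and $s_1/t_1\to m_0\in M=M_\beta$. This gives the remaining assertion.
\end{proof}

\section{Examples}

The examples below illustrate the theorems and justify the corrections made in Section 1. In each of them $M$ is the interior of the convex hull of the support, as is assumed in \cite{HH}.

\medskip
\noindent{\bf The inverse Gaussian family.} Let $V(m)=(1+m)^3$ on $]-1,\infty[$, which is the example treated in \cite{HH}. Here $R(\beta)=(\beta-1)^3$, so we take $\beta=1$ and obtain $W_1=1$. Thus $F^1$ is the Gaussian family with unit variance, and \eqref{MA} holds with $a=b=c=0$. By \eqref{shift}, $k'(\Pi^1)=\wPi^1$. The priors of Theorem \ref{TA}(1) are the Gaussian ones.

However, $I_1=\,]-\infty,1[$. So $\pi^1_{t,m_0}$ is a \emph{truncated} Gaussian prior, and by Proposition \ref{P2} its posterior expectation is not linear.

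No other $\beta$ rescues (A). For $\beta\ne1$ we have $W_\beta(q)=(1+(1-\beta)q)^3$, so $F^\beta=F(\mu)$ is an affine image of an inverse Gaussian family. Then $\Theta(\mu)$ is a half-line, and $k_\mu$ has a finite limit at its finite end. The prior $\pi^\beta_{t,m_0}$ has finite mean by \eqref{int}. If it gave a linear posterior expectation, Proposition \ref{P2} would provide an integrable function $e^h$, with $h=s\lambda-\tau k_\mu$, such that $\int(e^h)'\,d\lambda=0$. This is impossible, since $e^h$ would tend to $0$ at the infinite end and to a positive limit at the finite end. Hence the ``only if'' part of (A) fails with the restricted priors.

\medskip
\noindent{\bf The uniform law.} Let $\nu$ be uniform on $[-1,1]$ and take $\beta=0$, so that $F^0=F(\nu)$ and $\Theta(\nu)=\R$. Under $\pi^0_{t,m_0}$ the posterior is the standard prior with parameters $t+n$ and $(tm_0+S_n)/(t+n)\in\,]-1,1[$. Its density vanishes at $\pm\infty$, so the integration by parts in Theorem \ref{TA} shows that the posterior expectation is linear. The support of $\nu$ is an interval, so the support condition of \cite{HH} is met.

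On the other hand, $k'(\theta)=\coth\theta-1/\theta$ and $k''(\theta)=\theta^{-2}-\sinh^{-2}\theta$. Therefore $V(m)\sim(1-|m|)^2$ as $|m|\to1$. A nonzero polynomial of degree at most 3 cannot have two double zeros, so $F(\nu)$ is not cubic. Hence the ``if'' part of (A) fails with the prior on the natural parameter.

\medskip
\noindent{\bf The choice of origin.} Let $V(m)=m^3$ on $]0,\infty[$. By \eqref{W}, $W_\beta(q)=q^3$ for every $\beta$. So (B) never holds, by Proposition \ref{P1}(i). Neither does (C), which implies (B) by the proof of Theorem \ref{TC}. Hence the condition $0\in M$ cannot be dropped.

\medskip
\noindent{\bf The Bernoulli family.} Let $\nu=\delta_{-1}+\delta_1$, so that $V(m)=1-m^2$ on $M=\,]-1,1[$ and $R(\beta)=\beta^3-\beta$. By \eqref{key} and \eqref{R}, equation \eqref{MA} holds only for $\beta\in\{-1,0,1\}$, and then only with $a=-3\beta$ and $b=3\beta^2-2$. By \eqref{shift}, the image of $\pi^\beta_{1,0}$ has parameters $(s_1,t_1)=(0,-1)$ if $\beta=0$, and $(\pm3,2)$ if $\beta=\pm1$. In no case do we have both $t_1>0$ and $s_1/t_1\in M$. Hence the inclusion (C) fails for every $\beta$, although $F(\nu)$ is cubic and $0\in M$.

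\end{document}
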